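# Beyond Metric Entropy in Online Classification: Tight Dimension-Free Regret Bounds for Relaxed Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montasser, Shetty and Zhivotovskiy showed how to compete online with the best classifier under worst-case perturbations of radius $\gamma$. Their regret bound is governed by the product of the VC dimension and the metric entropy. For every metric space and every class, we replace these factors by two that can be much smaller: the VC dimension at a positive margin, and an entropy taken modulo the symmetries of the class. For rotation-invariant classes on the Euclidean unit ball, the ambient dimension disappears. If $d$ is the VC dimension at margin $\gamma/2$, the regret is $O(d\sqrt T/\gamma)$ in every dimension, and this is optimal in high dimension. More generally, we determine the joint dependence on $d$, $\gamma$, $T$ and the dimension up to absolute constants, provided that $d$ and the dimension exceed a logarithmic threshold.

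**Keywords:** online learning, generalized margin, VC dimension, Littlestone dimension, partial concept classes, invariance

## 1. Introduction

We study online binary classification on a metric space $(\mathcal X,\rho)$. For a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, Montasser, Shetty and Zhivotovskiy (2025), henceforth MSZ, introduced the benchmark
$$\mathsf{OPT}^\gamma_{\rm pert}=\min_{h\in\mathcal H}\sum_{t=1}^T\max_{z\in B(x_t,\gamma)}\mathbb 1[h(z)\ne y_t].$$
Their main theorem gives a learner whose regret against it is at most
$$\sqrt{T\cdot\mathsf{vc}(\mathcal H)\log\frac{eN(\gamma)}{\mathsf{vc}(\mathcal H)}},\tag{1}$$
where $N(\gamma)$ is the $\gamma$-covering number of $\mathcal X$. On the unit ball of $\mathbb R^n$ this gives regret of order $\sqrt{T\,\mathsf{vc}(\mathcal H)\,n\log(1/\gamma)}$. Two other kinds of guarantee are available.

- For halfspaces with a margin, the Perceptron makes $O(1/\gamma^2)$ mistakes in every dimension (Novikoff, 1962). The argument relies on linearity.
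- For every class, a theorem of Ashkezari and Ben-David (2026) implies that the optimal regret is of order $\min\{T,\sqrt{TL}\}$, where $L\geq1$ is the Littlestone dimension at margin $\gamma$. It does not say how large $L$ is.

In batch learning, a margin often removes the dependence on dimension. In (1), both factors typically grow with it. MSZ construct classes for which the entropy factor is necessary, but those classes depend on a chosen ordering of a packing. Most geometric classes have no preferred directions. Examples include balls, polytopes, polynomial thresholds and networks with a fully connected first layer.

> Does a dimension-free batch guarantee for such a class always give a dimension-free online guarantee, and at what cost?

We show that it does, and we determine the cost.

**Notation and Preliminaries.** Balls $B(x,\gamma)$ are closed and taken in $\mathcal X$. Logarithms are natural, and $\lesssim$ hides absolute constants.

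A *partial class* $\mathcal P$ consists of maps $\mathcal X\to\{\pm1,\star\}$. A sequence of examples with labels $\pm1$ is *realizable* if some member of $\mathcal P$ agrees with all of them. The VC dimension $\mathsf{vc}(\mathcal P)$ and Littlestone dimension $\mathsf{lit}(\mathcal P)$ are defined through realizability as usual. We write $\mathsf{Reg}_T(\mathcal P)$ for the minimax expected regret, where a comparator is charged a mistake whenever it outputs $\star$.

Put $h_\gamma(x)=y$ if $h\equiv y$ on $B(x,\gamma)$, and $h_\gamma(x)=\star$ if $h$ is not constant there. Let $\mathcal H_\gamma=\{h_\gamma:h\in\mathcal H\}$. Then $\mathsf{Reg}_T(\mathcal H_\gamma)$ is exactly the minimax regret against $\mathsf{OPT}^\gamma_{\rm pert}$. The *VC dimension at margin* $\alpha$ is $\mathsf{vc}(\mathcal H_\alpha)$. It is nonincreasing in $\alpha$ and equals $\mathsf{vc}(\mathcal H)$ at $\alpha=0$.

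For a group $G$ of isometries of $\mathcal X$, the class $\mathcal H$ is *$G$-invariant* if $h\circ g\in\mathcal H$ for all $h\in\mathcal H$ and $g\in G$. Every class is invariant under the trivial group. *Rotation-invariant* means invariant under the orthogonal group $O(n)$.

## 2. Our Contributions

### Main Result I: Margin VC Dimension and Entropy Modulo Symmetry

A cover approximates every point where it lies. We only need to approximate a few points at a time, and only up to a common symmetry.

**Definition 1.** Let $N_G(\beta,s)$ be the least $N$ with the following property. For every finitely supported distribution of $(x_1,\dots,x_s)\in\mathcal X^s$, some map $\phi:\mathcal X\to\mathcal X$ with at most $N$ values satisfies
$$\Pr\big[\exists g\in G\ \ \forall i:\ \rho(gx_i,\phi(x_i))\le\beta\big]\ge7/8.$$

Rounding to a cover shows that $N_G(\beta,s)\le N(\beta)$.

> **Main Result I (Theorem 2).** Let $\mathcal H$ be a $G$-invariant class on any metric space. Let $0<\beta\le\gamma$, and let $d\ge1$ be an integer with $\mathsf{vc}(\mathcal H_{\gamma-\beta})\le d$. Then
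> $$\mathsf{Reg}_T(\mathcal H_\gamma)\lesssim\sqrt{T\,d\log\Big(e+\frac{N_G(\beta,8d)}{d}\Big)}.$$

Taking $\beta=\gamma$ and the trivial group recovers (1) up to a constant. Each factor can improve by an unbounded amount.

- The class of all classifiers $f(\|x\|)$ on the unit ball has infinite VC dimension. Its VC dimension at margin $\alpha$ is at most $1+1/\alpha$, since the norms of shattered points must be more than $\alpha$ apart.
- On the Boolean cube with coordinate permutations, $N_G$ is bounded independently of the dimension (Corollary 3).

### Main Result II: The Optimal Rate for Rotation-Invariant Classes

Define
$$\Psi(n,d,\beta)=dn\log\Big(1+\frac{\min\{n,d\}}{n\beta^2}\Big)\le\frac{d^2}{\beta^2}.$$

> **Main Result II (Theorems 4 and 6).** Let $\mathcal H$ be a rotation-invariant class on the Euclidean unit ball of $\mathbb R^n$. Let $0<\beta\le\gamma\le1$, and let $d\geq1$ be an integer with $\mathsf{vc}(\mathcal H_{\gamma-\beta})\le d$. Then
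> $$\mathsf{Reg}_T(\mathcal H_\gamma)\lesssim\min\Big\{T,\sqrt{T\,\Psi(n,d,\beta)}\Big\}\le\frac{d\sqrt T}{\beta}.$$
> There are absolute constants $c_0,C_0>0$ such that, whenever $\beta<\gamma\le c_0$ and $\min\{n,d\}\ge C_0\log(d/\beta)$, some such class attains the first bound up to a constant.

At $\beta=\gamma/2$ and for large $T$, this gives three regimes.

| Dimension | Order of the worst-case regret |
|---|---|
| $n\le d$ | $\sqrt{T\,dn\log(1/\gamma)}$ |
| $d\le n\le d/\gamma^2$ | $\sqrt{T\,dn\log(1+d/(n\gamma^2))}$ |
| $n\ge d/\gamma^2$ | $d\sqrt T/\gamma$ |

The effective entropy of the ball therefore stops growing at $d/\gamma^2$. The lower bound also shows that a dimension-free guarantee cannot keep the logarithmic dependence on $1/\gamma$ found in (1).

### Main Result III: Output Margins

> **Main Result III (Corollary 7).** Let $\mathcal F$ be a rotation-invariant class of $L$-Lipschitz functions on the Euclidean unit ball, with fat-shattering dimension at most $d\geq 1$ at scale $\gamma/2$. The optimal regret against $\min_{f\in\mathcal F}\sum_t\mathbb 1[y_tf(x_t)\le\gamma]$ is $O(d\max\{1,L/\gamma\}\sqrt T)$ in every dimension.

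## 3. Discussion and Related Work

**Partial Concept Classes.** MSZ observed that their benchmark is the loss of the partial class $\mathcal H_\gamma$, in the sense of Alon, Hanneke, Holzman and Moran (2021). Hanneke et al. (2023) bounded multiclass regret by the Littlestone dimension up to a logarithmic factor, and Ashkezari and Ben-David (2026) removed that factor. We use the latter result as a black box (Lemma A.1). Our contribution is to bound $\mathsf{lit}(\mathcal H_\gamma)$. For the trivial group, our bound can also be obtained from the shattered-set counting argument of Alon et al. The bounds that use symmetry, and the matching lower bound, are new to our knowledge.

**Dimension Reduction and Communication.** Arriaga and Vempala (2006) used random projections to learn robust concepts from i.i.d. data. Our proofs combine the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994) with the augmented-indexing argument by which Feldman and Xiao (2015) related Littlestone dimension to one-way communication. The sketches in Section 5 are related to the inner-product sketches of Kremer, Nisan and Ron (1999) and of Alon and Klartag (2017). The bounds of Alon and Klartag have a similar three-regime shape.

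**Adversarially Robust Learning.** The gap $\beta$ between our two radii resembles the tolerance of Ashtiani, Pathak and Urner (2023). Ashkezari (2026) studies a different online game, in which the learner's own input is perturbed. Ashlagi et al. (2026) study batch learning with margins in metric and Banach spaces.

**Limitations.** Our learners are not computationally efficient, and we do not optimize constants. Main Result II is tight over all rotation-invariant classes, but particular classes, such as halfspaces, admit better bounds. Some assumption such as invariance is necessary for a dimension-free bound, by the lower bound of MSZ.

## 4. Competing with an Optimal Predictor on a General Metric Space

We isolate the one property of margins that the upper bounds use.

**Definition 2.** A partial class $\mathcal Q$ is a *$(G,\beta)$-enlargement* of $\mathcal P$ if the following holds. Whenever $(x_i,y_i)_i$ is realizable by $\mathcal P$, $g\in G$, and $\rho(gx_i,z_i)\le\beta$ for all $i$, the sequence $(z_i,y_i)_i$ is realizable by $\mathcal Q$.

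**Lemma 1.** *If $\mathcal H$ is $G$-invariant and $\beta\le\gamma$, then $\mathcal H_{\gamma-\beta}$ is a $(G,\beta)$-enlargement of $\mathcal H_\gamma$.*

*Proof.* If $h\equiv y_i$ on $B(x_i,\gamma)$, then $h\circ g^{-1}\equiv y_i$ on $B(gx_i,\gamma)\supseteq B(z_i,\gamma-\beta)$. ∎

**Theorem 2.** *Suppose $\mathcal P$ has a $(G,\beta)$-enlargement $\mathcal Q$ with $\mathsf{vc}(\mathcal Q)\le d$, where $d\ge1$ is an integer. Then*
$$\mathsf{lit}(\mathcal P)\le64\,d\log\Big(e+\frac{N_G(\beta,8d)}d\Big).$$

Main Result I follows from Theorem 2, Lemma 1 and Lemma A.1.

**High-Level Strategy.** Follow a random path in a shattered tree. A batch learner given $O(d)$ random examples from the path predicts most of its labels. Those labels are independent fair bits, so any advice that predicts most of them must carry information proportional to the depth. It remains to describe the training examples cheaply, and symmetry helps with this.

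**The Random Path Experiment.** We use the following setup here and in Section 5. Fix a tree of depth $D$ shattered by $\mathcal P$. Let $Y$ be uniform on $\{\pm1\}^D$, and let $x_t=x_t(Y_{<t})$ be the $t$-th instance on the path $Y$. Set $s=8d$ and $m=s-1$. Draw $\tau_0,\dots,\tau_m$ independently and uniformly from $[D]$, independently of $Y$. The examples $(x_{\tau_i},Y_{\tau_i})_{i=0}^m$ are exchangeable and realizable by $\mathcal P$.

*Proof of Theorem 2.* Let $N=N_G(\beta,s)$, which we may assume is finite. Take the map $\phi$ given by Definition 1 for the law of $(x_{\tau_i})_{i=0}^m$. The sequence $(\phi(x_{\tau_i}),Y_{\tau_i})_{i=0}^m$ is exchangeable, and it is realizable by $\mathcal Q$ with probability at least $7/8$.

Let $M$ be the multiset of its last $m$ examples. By Lemma A.2, we can predict $Y_{\tau_0}$ from $M$ and $\phi(x_{\tau_0})$ with error at most $d/s+1/8=1/4$. The point $\phi(x_{\tau_0})$ is determined by $(\tau_0,Y_{<\tau_0})$, so Lemma A.3 applies. Since $M$ takes at most $\binom{2N+s}{s}$ values,
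$$\frac D8\le I(Y;M)\le s\log\frac{e(2N+s)}s\le8d\log\Big(e+\frac Nd\Big).\qquad∎$$

**Corollary 3.** *Let $\mathcal X=\{0,1\}^n$ with the normalized Hamming distance, and let $\mathcal H$ be invariant under coordinate permutations. If $0<\gamma\le1$, $d\geq1$ and $\mathsf{vc}(\mathcal H_{\gamma/2})\le d$, then $\mathsf{Reg}_T(\mathcal H_\gamma)\le2^{O(d)}\sqrt T/\gamma$.*

*Proof.* Put $\beta=\gamma/2$ and $K=\lceil2^{s+5}/\beta^2\rceil$. It suffices to show $N_G(\beta,s)\le2^K$, which is clear if $n\le K$. Otherwise split $[n]$ into $K$ parts of size at most $2n/K$. Draw independent uniform coordinates $j_1,\dots,j_K$, and let $\phi(x)$ equal the $j_k$-th bit of $x$ throughout part $k$.

Write $s$ given points as the rows of a matrix. Let $p$ be the empirical distribution of its columns, and let $\hat p$ be the same distribution after applying $\phi$. For $v\in\{0,1\}^s$, the variable $\hat p(v)$ has mean $p(v)$ and variance at most $2p(v)/K$. Thus
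$$\mathbb E\,\mathrm{TV}(p,\hat p)\le\tfrac12\sqrt{2^{s+1}/K}\le\beta/8.$$
With probability at least $7/8$, some permutation therefore matches all but $\beta n$ columns of the two matrices. For any distribution of the $s$ points, we can fix $j_1,\dots,j_K$ by averaging. ∎

## 5. Competing with an Optimal Predictor from a Rotation-Invariant Class

In this section $\mathcal X$ is the Euclidean unit ball of $\mathbb R^n$.

**Theorem 4.** *Let $0<\beta\le1$. If $\mathcal P$ has an $(O(n),\beta)$-enlargement $\mathcal Q$ with $\mathsf{vc}(\mathcal Q)\le d$, where $d\ge1$ is an integer, then $\mathsf{lit}(\mathcal P)\lesssim\Psi(n,d,\beta)$.*

With Lemmas 1 and A.1, this proves the upper bound in Main Result II.

**High-Level Strategy.** Up to rotation, a test point is described by its coordinates in the span of the training points and its distance from that span. The span has dimension $O(d)$, so we can afford Gaussian noise of order $\beta/\sqrt d$ in each coordinate. A noisy basis of the span supplies these noisy coordinates for every possible test point, and it carries only $O(d^2/\beta^2)$ information. The distance needs more care, and we estimate it with sketches at several scales.

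Set
$$s=8d,\qquad m=s-1,\qquad\nu=n+s,\qquad\eta=10^{-4},\qquad\sigma=\eta\beta/\sqrt s.$$
We use two elementary facts: $u\mapsto u\log(1+A/u)$ is increasing for $A>0$, and $\log(1+Cu)\le C\log(1+u)$ for $C\ge1$.

**Lemma 5.** *Suppose $n\ge2s$. There is a randomized encoding $M(U)$ of $\nu\times m$ matrices $U$ with orthonormal columns, and a randomized decoder, with the following properties.*

*(a) For every random $U$, $\ I(U;M(U))\lesssim sn\log(1+s/(n\beta^2))$.*

*(b) Fix $U$ and $x\in\mathbb R^\nu$ with $\|x\|\le6/5$ and $r:=\mathrm{dist}(x,\mathrm{range}\,U)\ge\beta/2$. Given $M(U)$ and $x$, the decoder outputs $(\hat a,\hat r)$ such that*
$$\hat a\sim\mathcal N(U^\top x,\sigma^2I_m)\qquad\text{and}\qquad\mathbb E\min\{1,|\hat r-r|/\sigma\}\le0.02.$$

*Proof.* Define
$$\lambda_*=\beta\sqrt{n/s},\qquad\Lambda=\{2^j\beta:j\in\mathbb Z,\ j\ge-2\}\cap(0,\min\{6,\lambda_*\}],\qquad K_\lambda=\lceil(\lambda/(\eta\sigma))^2\rceil.$$
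Note that $\beta\in\Lambda$. The encoding consists of
$$U_1=U+\tfrac\sigma2\,\Xi',\qquad U_2=U+\eta\sigma\,\Xi'',\qquad\big(\Pi_\lambda,\ S_\lambda=\Pi_\lambda U+\lambda\,\Xi_\lambda\big)_{\lambda\in\Lambda}.$$
Here $\Pi_\lambda$ is $K_\lambda\times\nu$, and all entries of $\Xi',\Xi'',\Xi_\lambda,\Pi_\lambda$ are independent standard Gaussians.

*Information.* The pieces are conditionally independent given $U$, so it suffices to add their mutual informations with $U$. By Lemma A.4, each of $U_1,U_2$ contributes $O(sn\log(1+s/(n\beta^2)))$.

Since $\Pi_\lambda$ is independent of $U$, and each entry of $\Pi_\lambda U$ has second moment one,
$$I(U;\Pi_\lambda,S_\lambda)\le I(\Pi_\lambda U;S_\lambda)\le\tfrac12K_\lambda m\log(1+\lambda^{-2})\lesssim\frac s{\sigma^2}F(\lambda),$$
where $F(\lambda)=\lambda^2\log(1+\lambda^{-2})$. For $\lambda\le6$ and $j\geq0$ we have $F(2^{-j}\lambda)\lesssim(1+j)4^{-j}F(\lambda)$. Hence $\sum_{\lambda\in\Lambda}F(\lambda)\lesssim F(\max\Lambda)\le F(\lambda_*)$. Finally,
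$$sF(\lambda_*)/\sigma^2=\eta^{-2}sn\log(1+s/(n\beta^2)),$$
which proves (a).

*The decoder.* With a fresh standard Gaussian vector $\omega'$, set
$$\hat a=U_1^\top x+\sigma\sqrt{1-\|x\|^2/4}\;\omega'.$$
Then $\hat a=U^\top x+\sigma\omega$ for a standard Gaussian $\omega\in\mathbb R^m$. The vector $u=x-U\hat a$ satisfies $\|u\|^2=r^2+\sigma^2\|\omega\|^2$. The decoder computes
$$w_\lambda=\Pi_\lambda x-S_\lambda\hat a,\qquad w_\infty=x-U_2\hat a.$$
Conditionally on $\omega$,
$$w_\lambda\sim\mathcal N(0,v_\lambda I_{K_\lambda})\ \text{ with }\ v_\lambda=\|u\|^2+\lambda^2\|\hat a\|^2,\qquad w_\infty\sim\mathcal N(u,\eta^2\sigma^2\|\hat a\|^2I_\nu).$$
So the following are conditionally unbiased estimates of $\|u\|^2$:
$$V_\lambda=\|w_\lambda\|^2/K_\lambda-\lambda^2\|\hat a\|^2,\qquad V_\infty=\|w_\infty\|^2-\nu\eta^2\sigma^2\|\hat a\|^2.$$

The decoder selects one of them using the coarse estimate $r_0=\|w_\beta\|/\sqrt{K_\beta}$. If $r_0>\lambda_*$, it takes $V=V_\infty$. Otherwise it takes $V=V_\lambda$ for the largest $\lambda\in\Lambda$ with $\lambda\le r_0$, or $V=0$ if there is none. It outputs $\hat r=\sqrt{(V-\sigma^2m)_+}$.

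*Accuracy.* Let $E_1$ be the event $\sigma\|\omega\|\le\beta/2$, and let $E_2$ be the event $|r_0^2-v_\beta|\le v_\beta/2$. By the Markov and Chebyshev inequalities, their failure probabilities are at most $4\eta^2$ and $8/K_\beta\le8\eta^4$.

On $E_1$ we have $\|u\|^2\le2r^2$ and $\|\hat a\|^2\le3$, and thus $r^2\le v_\beta\le14r^2$. On $E_1\cap E_2$ it follows that $r_0\in[r/2,5r]\subseteq[\beta/4,6]$. So on this event, either the decoder uses one of the at most five scales in $\Lambda\cap[r/4,5r]$, or it uses $V_\infty$ and $r\ge\lambda_*/5$.

Condition on any $\omega$ satisfying $E_1$. For $\lambda\in\Lambda\cap[r/4,5r]$ we have $v_\lambda\le2r^2+3\lambda^2\le23r\lambda$, so
$$\mathbb E\big|V_\lambda-\|u\|^2\big|\le v_\lambda\sqrt{2/K_\lambda}\le33\,\eta\sigma r.$$
If $r\ge\lambda_*/5$, then $\sigma\sqrt{2\nu}\le\sqrt3\,\eta\lambda_*\le9\eta r$, so
$$\mathbb E\big|V_\infty-\|u\|^2\big|\le2\eta\sigma\|\hat a\|\|u\|+\eta^2\sigma^2\|\hat a\|^2\sqrt{2\nu}\le5\,\eta\sigma r.$$
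Unconditionally, $\sigma^2\,\mathbb E\big|\|\omega\|^2-m\big|\le\sigma^2\sqrt{2m}\le3\eta\sigma r$.

Bound the error of the selected estimate by the sum of the errors of all these candidates, and use $|\hat r-r|\le|\hat r^2-r^2|/r$. This gives
$$\mathbb E\min\{1,|\hat r-r|/\sigma\}\le(5\cdot33+5+3)\eta+4\eta^2+8\eta^4\le0.02.\qquad∎$$

*Proof of Theorem 4.* If $n<2s$, then $\Psi\gtrsim dn\log(3/\beta)$, and the claim follows from Theorem 2 and $N(\beta)\le(3/\beta)^n$. Assume $n\ge2s$, regard $\mathbb R^{2s}$ as a subspace of $\mathbb R^n$, and run the random path experiment.

*Step 1: An auxiliary class.* Define a partial class $\mathcal A$ on $\mathbb R^n$ with one concept for each path $y$ of the tree and each $O\in O(n)$. This concept gives label $y_t$ to points within distance $\beta$ of $Ox_t(y_{<t})$, and gives $\star$ elsewhere.

Projection onto $\mathcal X$ does not increase distances. Hence any finite set of such labelled points projects to a sequence realizable by $\mathcal Q$. This shows that the concepts are well defined and that $\mathsf{vc}(\mathcal A)\le d$. Since $O(n)$ is compact, the tuples on which $\mathcal A$ realizes a given labelling form a closed set. The rule of Lemma A.2 for $\mathcal A$ is therefore measurable.

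*Step 2: An exchangeable noisy sample.* Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^s$, and put
$$\bar x_i=x_{\tau_i}\oplus\tfrac\beta2e_i\in\mathbb R^\nu.$$
Choose $\tilde x_0,\dots,\tilde x_m\in\mathbb R^{2s}$ with the same Gram matrix as the $\bar x_i$, and set
$$z_i=R(\tilde x_i+\sigma\omega_i).$$
Here $R$ is uniform in $O(2s)$ and the $\omega_i$ are standard Gaussians, all independent. Tuples with equal Gram matrices differ by an orthogonal map. So the conditional law of $(z_i)_i$ does not depend on the choice of the $\tilde x_i$, and $(z_i,Y_{\tau_i})_{i=0}^m$ is exchangeable.

The vectors $\bar x_i$ and $x_{\tau_i}\oplus0$ together span at most $2s$ dimensions. Their span thus embeds isometrically in $\mathbb R^{2s}$ with $\bar x_i\mapsto R\tilde x_i$. It follows that some $O\in O(n)$ satisfies $\|Ox_{\tau_i}-R\tilde x_i\|=\beta/2$ for all $i$. Since $\mathbb Ee^{\|\omega_i\|^2/4}=2^s$,
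$$\Pr\big[\max_i\sigma\|\omega_i\|>\beta/2\big]\le s2^se^{-s/(16\eta^2)}\le0.01.$$
The noisy sample is therefore realizable by $\mathcal A$ with probability at least $0.99$. On this sample, the rule of Lemma A.2 predicts $Y_{\tau_0}$ with error at most $1/8+0.01$.

*Step 3: The advice.* The vectors $\bar x_1,\dots,\bar x_m$ are linearly independent. Let the columns of $U$ be their Gram–Schmidt basis. Put $a_i=U^\top\bar x_i$ and $r=\mathrm{dist}(\bar x_0,\mathrm{range}\,U)$. Then $\|\bar x_0\|\le6/5$, and $r\ge\beta/2$ because $0\oplus e_0$ is orthogonal to the range of $U$. For a fixed unit vector $e\in\mathbb R^{s+1}$, we may take
$$\tilde x_0=a_0\oplus re,\qquad\tilde x_i=a_i\oplus0\quad(1\le i\le m).$$

The advice $M$ has three parts:

- the labels $Y_{\tau_1},\dots,Y_{\tau_m}$;
- the vectors $\tilde x_i+\sigma\omega_i$ for $1\le i\le m$;
- the encoding $M(U)$ of Lemma 5.

The time $\tau_0$ is independent of $(Y,M)$. The three parts are conditionally independent given $(Y,\tau_1,\dots,\tau_m)$, so Lemmas A.4 and 5(a) yield
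$$I(Y;M)\lesssim s+s^2\log(1+\beta^{-2})+sn\log\Big(1+\frac s{n\beta^2}\Big)\lesssim\Psi(n,d,\beta).$$

*Step 4: Prediction.* Given $(M,\tau_0,Y_{<\tau_0})$, we know $\bar x_0$ and can run the decoder on it to obtain $(\hat a,\hat r)$. With a fresh standard Gaussian $\omega''\in\mathbb R^{s+1}$, form the test vector
$$\hat a\oplus(\hat re+\sigma\omega'').$$
Apply one fresh uniform rotation to it and to the training vectors, and run the rule of Lemma A.2.

With $r$ in place of $\hat r$, this has exactly the law of the experiment in Step 2. Moving the mean of $\mathcal N(re,\sigma^2I)$ to $\hat re$ changes it by at most $\min\{1,|\hat r-r|/\sigma\}$ in total variation. By Lemma 5(b), our error probability is at most $1/8+0.01+0.02<1/4$. Lemma A.3 gives $D\le8I(Y;M)\lesssim\Psi(n,d,\beta)$. ∎

**Theorem 6.** *There are absolute constants $c_0,C_0>0$ with the following property. If $0<\beta<\gamma\le c_0$ and $\min\{n,d\}\ge C_0\log(d/\beta)$, then some rotation-invariant class $\mathcal H$ on the unit ball of $\mathbb R^n$ has*
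$$\mathsf{vc}(\mathcal H_{\gamma-\beta})\le d\qquad\text{and}\qquad\mathsf{lit}(\mathcal H_\gamma)\gtrsim\Psi(n,d,\beta).$$
*Consequently, $\mathsf{Reg}_T(\mathcal H_\gamma)\gtrsim\min\{T,\sqrt{T\,\Psi(n,d,\beta)}\}$.*

**High-Level Strategy.** We build a random tree whose paths are divided into blocks, and we close the resulting class under rotations. One component of each instance identifies its history within the block. A second component records hashes of the earlier blocks in its inner products. We show that no large all-positive sample is close to a rotation of an all-negative sample, which rules out shattering.

*Proof.* Let $C_1$ be an absolute constant such that, for every $J$, a symmetric $J\times J$ matrix with zero diagonal and independent standard Gaussian entries above the diagonal has operator norm less than $C_1\sqrt J$ with probability at least $15/16$ (Vershynin, 2018, Corollary 4.4.8). Fix a sufficiently small absolute $\delta_0\le1/(48C_1)$, and set $c_0=\delta_0^4\le1/16$.

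*Step 1: Parameters.* Let $q=\lfloor\min\{n,d\}/24\rfloor$. Define the number of blocks $J$ and a scale $\delta$ as follows.

- If $n\le d$, let $J=\lfloor d/2\rfloor$ and $\delta=\beta$.
- If $n>d$, let $J=\min\{n-q,\lfloor\delta_0^8q/\beta^2\rfloor\}$ and $\delta=(\beta^2J/q)^{1/8}$. Here $J\ge q$.

In both cases $\beta\le\delta\le\delta_0$. Each block has length $b=\lfloor(q/8)\log_2(1/\delta)\rfloor$, and the depth is $D=Jb\le(d/\beta)^3$. For $C_0$ large enough,
$$J\le\delta^{-q/8},\qquad2^b\le\delta^{-q/8},\qquad D^22^{-q}\le1/16.\tag2$$

We check that $D\gtrsim\Psi$. If $n\le d$, then $D\gtrsim dn\log(1/\beta)$. If $n>d$ and $J=n-q$, then $\delta^{-8}\ge\max\{\delta_0^{-8},q/(n\beta^2)\}$, so $D\gtrsim dn\log(1+d/(n\beta^2))$. In the remaining case, $D\gtrsim d^2/\beta^2$.

*Step 2: The tree.* Write a path as $w=(w_1,\dots,w_J)$ with $w_j\in\{\pm1\}^b$. A node in block $j$ has *tag* $a=(j,u)$, where $u$ is the prefix of $w_j$ revealed before that node. By (2) there are at most $\delta^{-q/4}$ tags. Give each tag an independent vector $\xi_a$, uniform in the unit ball of $\mathbb R^q$.

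If $n\le d$, a node with tag $a$ receives the instance $\xi_a/2$, padded with zeros.

If $n>d$, also draw independent standard Gaussians $\zeta(j,k,v)$ for $j<k\le J$ and $v\in\{\pm1\}^b$. Put $\alpha=1/(C_1\sqrt J)$. Let $\Gamma(w)$ be the symmetric matrix with unit diagonal and
$$\Gamma(w)_{jk}=\alpha\,\zeta(j,k,w_j)\qquad(j<k).$$
Its leading $j\times j$ submatrix depends only on $w_1,\dots,w_{j-1}$. If that submatrix is positive definite, let $f_j\in\mathbb R^J$ be the last row of its lower triangular Cholesky factor, padded with zeros. Otherwise let $f_j=0$. A node with tag $a=(j,u)$ receives the instance
$$\tfrac12(\xi_a\oplus\delta f_j)\in\mathbb R^{q+J}\subseteq\mathbb R^n.$$
If $\Gamma(w)$ is positive definite, then $\langle f_j,f_k\rangle=\Gamma(w)_{jk}$ along $w$.

In both cases, each instance depends only on earlier labels and has norm at most $3/4$.

*Step 3: Three likely events.* Call a path *good* if its $D$ vectors $\xi_a$ are pairwise more than $1/2$ apart and, when $n>d$, the matrix $\Gamma(w)$ is positive definite. A fixed path fails to be good with probability at most $D^22^{-q}+1/16\le1/8$. By Markov's inequality, the following event has probability at least $3/4$.

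**(A)** At least half of the paths are good.

The second event says that the tag vectors have no approximate symmetries.

**(B)** There is no $q\times q$ matrix $A$ with $\|A\|_{\rm op}\le1$ for which $8q$ distinct tags $a_1,a_1',\dots,a_{4q},a_{4q}'$ satisfy $\|A\xi_{a_i}-\xi_{a_i'}\|\le5\delta$ for all $i$.

These matrices have a $\delta$-net in operator norm of size at most $(3/\delta)^{q^2}$. A tag vector falls in a given ball of radius $6\delta$ with probability at most $(6\delta)^q$. Hence (B) fails with probability at most
$$(3/\delta)^{q^2}\,\delta^{-2q^2}\,(6\delta)^{4q^2}=(3\cdot6^4\delta)^{q^2}\le1/4.$$

The third event is needed only when $n>d$. Write $\|\cdot\|_*$ for the nuclear norm.

**(C)** For all blocks $j_1<\dots<j_{2q}<k_1<\dots<k_{4q}$ and all words $v_i\ne v_i'$ $(i\le2q)$, the $2q\times4q$ matrix
$$Z_{il}=\zeta(j_i,k_l,v_i)-\zeta(j_i,k_l,v_i')$$
satisfies $\|Z\|_*>\delta q^{3/2}$.

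For fixed blocks and words, the entries of $Z$ are independent $\mathcal N(0,2)$ variables. Let $\ell_i$ be the distance of row $i$ from the span of the earlier rows. Gram–Schmidt writes $Z$ as a triangular matrix with diagonal $(\ell_i)$ times a matrix with orthonormal rows, so $\|Z\|_*\ge\sum_i\ell_i$. Thus $\|Z\|_*\le\delta q^{3/2}$ forces $\ell_i\le\delta\sqrt q$ for at least $q$ rows.

The span of the earlier rows has codimension at least $2q$. Bounding the Gaussian density by its maximum,
$$\Pr[\ell_i\le\delta\sqrt q\mid\text{earlier rows}]\le(4\pi)^{-q}\frac{(\pi\delta^2q)^q}{q!}\le\delta^{2q}.$$
A union bound and (2) show that (C) fails with probability at most
$$J^{6q}\,2^{4qb}\,4^q\,\delta^{2q^2}\le4^q\delta^{3q^2/4}\le1/4.$$
Fix an outcome in which (A), (B) and, if $n>d$, (C) all hold.

*Step 4: The class.* For each good path, with examples $(x_t,y_t)_{t\le D}$, and each $O\in O(n)$, include the following classifier in $\mathcal H$. It equals $y_t$ on $B(Ox_t,\gamma)$. These balls are disjoint, since their centers are more than $1/4$ apart. Outside them, it equals $+1$ exactly at the points of rational norm. The class $\mathcal H$ is rotation-invariant.

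Every good path is realizable by $\mathcal H_\gamma$, so the Standard Optimal Algorithm makes at most $\mathsf{lit}(\mathcal H_\gamma)$ mistakes on it (Littlestone, 1988; Alon et al., 2021). On a uniformly random path, the number of mistakes of any deterministic learner is $\mathrm{Bin}(D,1/2)$. By (A),
$$\mathsf{lit}(\mathcal H_\gamma)\ge(D-1)/2\gtrsim\Psi.$$

*Step 5: The VC dimension.* A classifier in $\mathcal H$ takes both values on every nonempty open set outside its $D$ balls. A monochromatic ball $B(z,\gamma-\beta)$ must therefore lie in their union and, being connected, in one of them. So $h_{\gamma-\beta}(z)=y$ implies that $\|z-Ox_t\|\le\beta$ for some $t$ with $y_t=y$.

Suppose $\mathcal H_{\gamma-\beta}$ shatters $z_1,\dots,z_p$. Any two of these points receive different labels under some concept, so they are more than $1/4-2\beta\ge2\beta$ apart. The all-positive and all-negative labellings therefore provide:

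- distinct positively labelled instances $x_1,\dots,x_p$ on a good path $w$;
- distinct negatively labelled instances $x_1',\dots,x_p'$ on a good path $w'$;
- an orthogonal matrix $O$ with
$$\|Ox_i-x_i'\|\le2\beta\quad\text{for all }i.\tag3$$

Let $a_i,a_i'$ be their tags, and let $A$ be the top left $q\times q$ block of $O$. Projecting (3) to the first $q$ coordinates gives $\|A\xi_{a_i}-\xi_{a_i'}\|\le4\beta+\delta\le5\delta$.

The $a_i$ are distinct, and so are the $a_i'$. Each pair $(a_i,a_i')$ thus shares a tag with at most two other pairs. If $12q$ indices had $a_i\ne a_i'$, we could greedily select $4q$ disjoint pairs, contradicting (B). Hence $S=\{i:a_i=a_i'\}$ has size greater than $p-12q$.

For $i\in S$ with tag $(j,u)$, the word $w_j$ continues $u$ with $+1$, while $w_j'$ continues it with $-1$. So $w_j\ne w_j'$, and $u$ is their longest common prefix. In particular, different indices in $S$ lie in different blocks. If $n\le d$, this gives $p<12q+J\le d$.

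Now let $n>d$, and suppose $|S|\ge6q$. Order $S$ by block. Let $X_1$ have the first $2q$ of the instances $x_i$, $i\in S$, as columns, and let $X_2$ have the next $4q$. Define $X_1',X_2'$ in the same way. The tag components cancel, so
$$X_1^\top X_2-X_1'^\top X_2'=\tfrac14\delta^2\alpha Z$$
for a matrix $Z$ of the form in (C). The left side also equals
$$(OX_1-X_1')^\top OX_2+X_1'^\top(OX_2-X_2').$$
The nuclear norm of a product is at most the product of the Frobenius norms. By (3), this matrix has nuclear norm at most $4\beta\sqrt{2q\cdot4q}\le12\beta q$. Since $\beta\sqrt J=\delta^4\sqrt q$,
$$\|Z\|_*\le\frac{48\beta q}{\delta^2\alpha}=48C_1\delta^2q^{3/2}\le\delta q^{3/2},$$
contradicting (C). Thus $p<18q\le d$.

In both cases $\mathsf{vc}(\mathcal H_{\gamma-\beta})\le d$. The regret bound follows from Lemma A.1. ∎

## 6. Refined Results for Real-Valued Classes

For $\mathcal F\subseteq[-1,1]^{\mathcal X}$, MSZ also consider
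$$\mathsf{OPT}^\gamma_{\rm margin}=\min_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1[y_tf(x_t)\le\gamma].$$
We define $\mathsf{fat}_{\mathcal F}(\alpha)$ with a gap of $\alpha$ on each side of the witness.

**Corollary 7.** *Let $\mathcal F$ be $G$-invariant and $L$-Lipschitz, and let $d\ge\max\{1,\mathsf{fat}_{\mathcal F}(\gamma/2)\}$ be an integer. The minimax regret against $\mathsf{OPT}^\gamma_{\rm margin}$ is*
$$O\left(\sqrt{T\,d\log\Big(e+\frac{N_G(\gamma/(2L),8d)}d\Big)}\right).$$
*On the Euclidean unit ball with $G=O(n)$, it is also $O(d\max\{1,L/\gamma\}\sqrt T)$.*

*Proof.* Let $\mathcal F_\gamma$ be the partial class that gives $x$ the label $y$ when $yf(x)>\gamma$. Its optimal loss is $\mathsf{OPT}^\gamma_{\rm margin}$. If $yf(x)>\gamma$ and $\rho(gx,z)\le\gamma/(2L)$, then $yf(g^{-1}z)>\gamma/2$. So $\mathcal F_{\gamma/2}$ is a $(G,\gamma/(2L))$-enlargement of $\mathcal F_\gamma$, and its VC dimension is at most $d$. Apply Theorem 2, or Theorem 4 with $\beta=\min\{1,\gamma/(2L)\}$, and then Lemma A.1. ∎

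Even for the trivial group, this sharpens the fat-shattering bound in Main Result III of MSZ. It lowers the exponent of the logarithm to one and removes the additional factor $1/\gamma$ inside it.

## Appendix A. Auxiliary Lemmas

The following results are known or are immediate consequences of known results.

**Lemma A.1.** *A nonempty partial class with $L=\mathsf{lit}(\mathcal P)<\infty$ satisfies*
$$\min\{T,\sqrt{TL}\}\lesssim\mathsf{Reg}_T(\mathcal P)\lesssim\min\{T,\sqrt{T(L+1)}\}.$$

*Proof.* Ashkezari and Ben-David (2026) prove that every total class of multiclass Littlestone dimension $L'<\infty$, over an arbitrary label space, admits expected regret $O(\min\{T,\sqrt{TL'}\})$.

In each $p\in\mathcal P$, replace $\star$ by a private label $\star_p$. An edge with a private label identifies the concept, so in a shattered tree such an edge can occur only at the last level. The resulting total class therefore has dimension at most $L+1$. Comparator losses on binary sequences are unchanged, and replacing a predicted private label by $+1$ cannot add mistakes. This proves the upper bound.

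The lower bound is the argument of Ben-David, Pál and Shalev-Shwartz (2009, Lemma 14). For $L\geq1$, split time into $\min\{T,L\}$ nearly equal blocks. In each block, repeat the current node of a shattered tree with independent fair labels, and then descend along the majority label. A concept realizing the resulting path is defined at every instance presented. In a block of length $k$, its expected advantage over the learner is $\Omega(\sqrt k)$. ∎

**Lemma A.2.** *Let $\mathcal Q$ be a partial class with $\mathsf{vc}(\mathcal Q)\le d$. There is a randomized rule that predicts one label from $s-1$ training examples and, on any exchangeable sequence of $s$ examples, errs with probability at most*
$$d/s+\Pr[\text{the sequence is not realizable by }\mathcal Q].$$
*The rule ignores the order of the training examples. It uses the points only through the set of labellings that $\mathcal Q$ realizes on them.*

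*Proof.* If $P\subseteq\{\pm1\}^s$ has VC dimension at most $d$, the hypercube edges within $P$ can be oriented with all out-degrees at most $d$ (Haussler, Littlestone and Warmuth, 1994). Fix such an orientation for each $P$.

Shuffle the $s$ points uniformly, and let $P$ be their set of realizable labellings. If exactly one member of $P$ agrees with the training labels, predict with it. If two do, predict with the head of the edge joining them. Otherwise predict $+1$. When the true labelling belongs to $P$, at most $d$ test positions cause an error. By exchangeability, the test position is uniform given the shuffled labelled sequence. ∎

**Lemma A.3.** *Let $Y$ be uniform on $\{\pm1\}^D$, and let $\tau$ be uniform on $[D]$ and independent of $(Y,M)$. If a randomized function of $(M,\tau,Y_{<\tau})$ predicts $Y_\tau$ with error at most $1/4$, then $I(Y;M)\ge D/8$.*

*Proof.* Let $\mathsf h$ be the binary entropy function. By the chain rule and Fano's inequality,
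$$I(Y;M)=D\big(\log2-H(Y_\tau\mid M,\tau,Y_{<\tau})\big)\ge D\big(\log2-\mathsf h(1/4)\big)\ge D/8.\qquad∎$$

**Lemma A.4** (Gaussian channel; Cover and Thomas, 2006, Chapter 9). *If $W\in\mathbb R^k$ satisfies $\mathbb E\|W\|^2\le P$, and $\omega$ is an independent standard Gaussian vector, then for every $\sigma>0$,*
$$I(W;W+\sigma\omega)\le\frac k2\log\Big(1+\frac P{k\sigma^2}\Big).$$
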